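\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{When Symmetry Must Be Broken in the Two-user Symmetric Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the symmetric Gaussian interference channel, Gaussian Han-Kobayashi (HK) coding can gain by treating the two users differently. We show that this effect holds for arbitrary codes. Let the cross gain be the positive real number $\sqrt a$. For $2/3\le a<1$ and every SNR, the best sum rate achievable when both users employ the same codebook is strictly below that of orthogonal signaling. At low SNR this holds for every $1/2<a<1$, and the threshold $1/2$ is sharp. For $1/4\le a<1$, a shared codebook stays a constant below the sum capacity at high SNR. In that regime, every code that approaches capacity must divide the signal space into two halves in which the users play opposite roles. Finally, we determine the shared codebook capacity to first order as $a$ increases to one, uniformly in the SNR.
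\end{abstract}

\section{Introduction}

The classical cases in which the sum capacity of the two-user symmetric Gaussian interference channel is known are strong interference \cite{HK,Sato} and very weak interference \cite{AV,MK,SKC}. In both cases the two users can do exactly the same thing. The same is true of the HK scheme that comes within one bit of capacity in \cite{ETW}.

Mehanna, Marcos and Jindal \cite{MMJ} optimized the symmetric HK power split and found that it is often inferior to a split in which one user has no private message. At high SNR this happens for all $0.087<a<1$. Related asymmetric and time sharing schemes are studied in \cite{Sason,CN}. These results compare Gaussian superposition codes with each other. They leave open whether the asymmetry is required by the channel or is a limitation of that family of codes. The distinction matters because non-Gaussian inputs can outperform Gaussian ones \cite{AZ} and, with unequal powers, can exceed every Gaussian HK sum rate \cite{Wyd}.

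In this paper we ask the question for all codes. We call a strategy symmetric if both transmitters use the same codebook, as in unsourced random access \cite{Poly}. The codebook may have any length and any structure. We prove that this restriction lowers the sum capacity at every SNR if $2/3\le a<1$, at low SNR if $1/2<a<1$, and at high SNR if $1/4\le a<1$. In the last regime we also show that the structure of the asymmetric scheme of \cite{MMJ} is forced on every nearly optimal code.

Outer bounds on the capacity cannot give such results, since they also hold for the asymmetric schemes. Our main tool is a lower bound on the error in estimating the difference of two independent inputs that have the same law. It uses Hermite expansions, which Abbe and Zheng \cite{AZ} applied to small perturbations of Gaussian inputs. We apply them to estimation errors, for arbitrary inputs. At high SNR the closest work is that of Nam \cite{Nam}, whose genie-aided bounds meet the asymmetric rate at $a=1/4$ and $a=1/2$. Our high SNR argument starts from a bound of this kind and analyzes its slack.

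\section{Network Model}

We use the standard form of \cite{MMJ}:
\begin{equation}
y_1=x_1+\sqrt a\,x_2+z_1,\qquad y_2=\sqrt a\,x_1+x_2+z_2,
\end{equation}
where $z_i\sim\mathcal{CN}(0,1)$ and $0<a<1$. Codewords of length $n$ have energy at most $nP$. The messages are independent and uniform, and the average error probability must vanish. Let $C_{sum}$ be the sum capacity, and let $C_{sh}$ be the supremum of the sum rates achievable when the two encoders are identical.

Rates are in nats, and $\gamma(x)\triangleq\ln(1+x)$. We write
\[
g=\sqrt a,\qquad \eta=1-a,\qquad Q=(1+a)P.
\]
Orthogonal signaling, treating interference as noise, and sending only common messages give the sum rates
\[
R_{orth}=\gamma(2P),\quad R_{TIN}=2\gamma\Big(\frac{P}{1+aP}\Big),\quad R_0=\gamma(Q).
\]
The last two are achievable with a shared codebook (Appendix A). The optimized symmetric HK rate $R_{sym}$ of \cite{MMJ} equals $R_{TIN}$ for $P\le(1-a)/a^2$, and
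\begin{equation}\label{Rsym}
R_{sym}=R_0+\ln\frac{(1+a)^2}{4a}\quad\text{for } P>\frac{1-a^3}{a^3(1+a)}.
\end{equation}
As $P\to\infty$, the asymmetric rate of \cite{MMJ} satisfies
\begin{equation}\label{Rbar}
R_{asym}=\bar R-o(1),\qquad \bar R\triangleq R_0+\tfrac12\ln\tfrac1a .
\end{equation}
To achieve it, the users exchange roles in two equal slots and the common codewords span both slots.

We regard a block as a vector in $\mathbb R^{2n}$, scaled so that the noise is standard Gaussian. \emph{Every mutual information is divided by $n$ and every trace by $2n$.} For random vectors we put $\langle U,V\rangle=\E[U^TV]/(2n)$ and $\|U\|^2=\langle U,U\rangle$. By Fano's inequality it suffices to bound
\[
R\triangleq I(X_1;Y_1)+I(X_2;Y_2)
\]
uniformly in $n$, for independent, finitely supported inputs with $\|X_i\|^2\le P$. We may take their means to be zero. With a shared codebook the two inputs have the same law.

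\section{Shared Codebook Sum Rate}

\subsection{Bounds at Every SNR}

For a positive semidefinite matrix $\Sigma=\left(\begin{smallmatrix}u&c\\c&v\end{smallmatrix}\right)$ with $c\ge0$, consider the observation $T=(T_1,T_2)$ given by
\[
T_1=uX_1+cX_2+N_1,\qquad T_2=cX_1+vX_2+N_2,
\]
where $(N_1,N_2)\sim\mathcal N(0,\Sigma\otimes\Id)$ is independent of the inputs. Put $\Phi(u,v,c)=I(X_1,X_2;T)$ and $e_i=X_i-\E[X_i|T]$. The outputs $Y_1$ and $Y_2$ are equivalent to $T$ at $(u,v,c)=(1,a,g)$ and $(a,1,g)$, respectively.

Let $I_i(u)=I(X_i;\sqrt uX_i+Z)$ with $Z$ standard Gaussian, and let $I_i[v,u]=I_i(u)-I_i(v)$. Let $m_i(u)\le1/u$ be the minimum mean square error per real dimension in this channel. We use three standard facts.

\begin{itemize}
\item[(F1)] $I_i'=m_i$ \cite{GSV}. More generally \cite{PV,RPD}, $\Phi$ is continuous, and for $\Sigma\succ0$,
\[
\partial_u\Phi=\|e_1\|^2,\quad\partial_v\Phi=\|e_2\|^2,\quad\partial_c\Phi=2\langle e_1,e_2\rangle .
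\]
\item[(F2)] $m_i(u)=p_i(u)/(1+up_i(u))$, where $p_i(u)\in[0,P]$ is nonincreasing in $u$. This is the single crossing property \cite{BPPS}.
\item[(F3)] $D_Y(s)\triangleq\gamma(sQ)-\Phi(s,as,gs)$ is nonnegative and nondecreasing. This follows from (F1) by estimating $X_1+gX_2$ linearly.
\end{itemize}

The chain rule gives
\[
K(u,v,c)\triangleq I(X_1;X_2|T)=I_1(u)+I_2(v)-\Phi(u,v,c).
\]
Thus $K\geq0$ is the information lost because the two signals are observed together. The second part of the next proposition shows that inputs with the same law cannot avoid this loss unless their estimation errors are small.

\begin{proposition}\label{prop}
(i) For independent inputs, $K$ is nonincreasing in $u$ and $v$ and nondecreasing in $c$.

(ii) Suppose also that the inputs have the same law, and write $m=m_1=m_2$. For $0\le c_0<u_0$ and $c(u)=u_0+c_0-u$,
\begin{equation}\label{source}
K(u_0,u_0,c_0)\ge\int_{u_0}^{u_0+c_0}\frac{2c(u)\,m(u)^2}{1-c(u)\,m(u)}\,du .
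\end{equation}
\end{proposition}

\begin{IEEEproof}
(i) The error in estimating $X_1$ from $(T,X_2)$ is $m_1(u)$. Hence $\partial_uK=m_1(u)-\|e_1\|^2\le0$, and likewise for $v$.

Given $T$, the posterior law has the form $\pi(x_1,x_2)=\alpha(x_1)\beta(x_2)e^{-cx_1^Tx_2}$. If $\tilde\pi$ is the product of its marginals, then
\[
0\le D(\pi\|\tilde\pi)+D(\tilde\pi\|\pi)=-c\,\E[e_1^Te_2\,|\,T].
\]
Therefore $\partial_cK=-2\langle e_1,e_2\rangle\ge0$.

(ii) Take $v=u>c$ and abbreviate $m=m(u)$. Define
\[
\varepsilon_1=X_1-\E[X_1|T,X_2]=X_1-\E[X_1|uX_1+N_1],
\]
and define $\varepsilon_2$ symmetrically. By orthogonality, $\langle e_i,\varepsilon_i\rangle=m$ and $\langle e_1,\varepsilon_2\rangle=\langle e_2,\varepsilon_1\rangle=0$. Since $\varepsilon_1$ is orthogonal to $uX_1+N_1$, we also have $\langle\varepsilon_1,N_1\rangle=-um$.

Given $(N_1,N_2)$, the errors $\varepsilon_1$ and $\varepsilon_2$ are independent. Because the input laws agree, their conditional means are $F(N_1/\sqrt u)$ and $F(N_2/\sqrt u)$ for the \emph{same} function $F$. Let $F_k$ be the Hermite component of $F$ of degree $k$. The value of $\langle\varepsilon_1,N_1\rangle$ gives $\|F_1\|^2\ge um^2$. The two noises have correlation $c/u\ge0$, so
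\[
\langle\varepsilon_1,\varepsilon_2\rangle=\sum_{k\ge0}(c/u)^k\|F_k\|^2\ge cm^2 .
\]
Thus $\|\varepsilon_1-\varepsilon_2\|^2\le2m(1-cm)$, while $\langle e_1-e_2,\varepsilon_1-\varepsilon_2\rangle=2m$. The Cauchy-Schwarz inequality yields
\[
\|e_1-e_2\|^2\ge\frac{2m}{1-cm}.
\]
By (F1), with $c=c(u)$,
\[
\frac{d}{du}K(u,u,c(u))=2m-\|e_1-e_2\|^2\le-\frac{2cm^2}{1-cm}.
\]
Integrating and using $K\ge0$ proves (\ref{source}).
\end{IEEEproof}

For a shared codebook, $R=2\Phi(1,a,g)-2I_1(a)$. By (F3),
\begin{equation}\label{G}
\begin{gathered}
R\le R_0+G,\quad\text{where}\\
G\triangleq\Phi(1,a,g)-2I_1(a)=I_1[a,1]-K(1,a,g).
\end{gathered}
\end{equation}
Applying (\ref{source}) at $u_0=1$ gives nothing, because $m(u)$ vanishes asymptotically for $u\ge1$ when the code is reliable. We therefore first reduce the SNR, control the resulting change in $K$, and then apply (\ref{source}).

\begin{theorem}\label{all}
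Let $P>0$, $a<1$ and $a(1+g)\ge1$. Define
\[
H(p)=\ln\frac{1+p}{1+a^2p}+\frac{\eta(2ag-\eta)\,p^2}{\big(1+\frac{1+a}{2}p\big)\big(1+(1-ag)p\big)},
\]
and let $p^*$ be the unique positive solution of $H(p)=\ln\frac{1+Q}{1+aQ}$. Then
\begin{equation}\label{UB}
C_{sh}\le R_0+\ln\frac{1+p^*}{1+ap^*}.
\end{equation}
For $2/3\le a<1$ and every $P>0$, this gives
\[
C_{sh}<R_{orth}\le C_{sum}.
\]
\end{theorem}

The proof is in Appendix B. The phase of the cross gain matters here. If the gain were $i\sqrt a$, a shared real codebook would see no interference and would achieve $R_{orth}$.

At low SNR we can locate the crossing point exactly.

\begin{theorem}\label{low}
Fix $a$. For all sufficiently small $P>0$,
\[
\begin{cases}C_{sh}>R_{orth}&\text{if }0<a<1/2,\\ C_{sh}<R_{orth}&\text{if }1/2<a<1.\end{cases}
\]
Moreover, if $a(1+g)\le1$, that is, $a\le0.5698\ldots$, then $C_{sh}=R_{sym}+O(P^3)$ as $P\to0$.
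\end{theorem}

The proof is in Appendix C.

\subsection{High SNR Results}

We now allow two different codebooks. The matrix
\[
M_i\triangleq\E\,\mathrm{Cov}(gX_i\,|\,gX_i+Z),\qquad 0\preceq M_i\preceq\Id,
\]
describes the part of user $i$'s signal that the other receiver cannot resolve after removing its own codeword. For a decodable common layer plus a Gaussian private signal of power $q$, the corresponding eigenvalue is $aq/(1+aq)$. Hence, at high SNR, the asymmetric scheme has $(M_1,M_2)\approx(\Id,0)$ in one slot and $(0,\Id)$ in the other. Up to a rotation of the signal space, there is no alternative.

\begin{theorem}\label{high}
Let $1/4\le a<1$ and $P>0$. Any independent inputs satisfy $R\le\bar R$. Put $\delta=\sqrt{(\bar R-R)/\eta}$. Then
\begin{equation}\label{W}
\tr\big[M_1M_2+(\Id-M_1)(\Id-M_2)\big]\le13\,\delta .
\end{equation}
Furthermore, there are complementary orthogonal projections $\Pi_1,\Pi_2$ such that $|\tr\Pi_i-\frac12|\le160\,\delta$ and
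\begin{equation}\label{proj}
\sum_{i=1}^2\tr\big[\Pi_i(\Id-M_i)+(\Id-\Pi_i)M_i\big]\le39\,\delta .
\end{equation}
\end{theorem}

The proof is in Appendix D. By (\ref{Rbar}), $C_{sum}=\bar R-o(1)$ in this range. So $\delta\to0$ for any codes whose gap to the sum capacity vanishes as $P\to\infty$. On the other hand, if $M_1=M_2$, then the left side of (\ref{W}) is at least $1/2$. Consequently,
\begin{equation}\label{gap}
\liminf_{P\to\infty}\,(C_{sum}-C_{sh})\ge\frac{1-a}{676}\qquad\text{for }\tfrac14\le a<1 .
\end{equation}

\subsection{Cross Gains Close to One}

The constant in (\ref{gap}) is small. As $a\to1$ we can find the true size of the loss.

\begin{theorem}\label{near}
There is an absolute constant $\kappa$ such that, for all $1/2\le a<1$ and all $P>0$,
\[
R_0\le C_{sh}\le R_0+\frac{\kappa\,\eta}{\ln(1/\eta)} .
\]
\end{theorem}

The proof is in Appendix E. As $a\uparrow1$, the theorem has the following consequences.
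\begin{itemize}
\item For each fixed $P$, $C_{sh}=R_{sym}+o(\eta)$ by (\ref{Rsym}). To first order, the symmetric rate of \cite{MMJ} is the capacity of all symmetric strategies.
\item For each fixed $P$, $R_{orth}-C_{sh}\sim\eta P/(1+2P)$.
\item The high SNR loss on the left of (\ref{gap}) is $(\frac12+o(1))\eta$. To leading order, this is the entire advantage of $R_{asym}$ over $R_{sym}$.
\end{itemize}

\section{Numerical Results}

Table \ref{tab} evaluates (\ref{UB}) at $P=20$ dB, the value used in \cite{MMJ}. The bound separates every shared codebook from orthogonal signaling, although it remains well above $R_{sym}$.

\begin{table}[h]
\centering
\caption{Sum rates in bits for $P=100$.}
\label{tab}
\begin{tabular}{c|c|ccc}
$a$ & $p^*$ & $R_{sym}$ & Bound (\ref{UB}) & $R_{orth}$\\ \hline
0.7 & 0.87 & 7.463 & 7.635 & 7.651\\
0.8 & 0.70 & 7.518 & 7.624 & 7.651\\
0.9 & 0.58 & 7.581 & 7.632 & 7.651
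\end{tabular}
\end{table}

\section{Conclusions}

For the symmetric channel with a positive real cross gain, we obtained the following results: (a) orthogonal signaling beats every shared codebook at all SNRs if $2/3\le a<1$, and at low SNR if $1/2<a<1$; (b) for $1/4\le a<1$, approaching the high SNR sum capacity forces the users into opposite roles on two halves of the signal space; (c) as $a\uparrow1$, symmetric rate splitting achieves the shared codebook capacity to first order.

We have not determined $C_{sh}$ exactly in these regimes. We also leave open whether (a) holds at every SNR for $1/2<a<2/3$, and whether (b) extends down to the value $a\approx0.087$ found in \cite{MMJ}.

\appendices

\section{Achievability with One Codebook}

Draw one codebook of rate $R_1>0$ with i.i.d.\ $\mathcal{CN}(0,P')$ entries, where $P'<P$. The encoders replace any word of excessive energy by zero. With probability tending to one, no replacement occurs and the two messages differ. Call them $1$ and $2$.

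Receiver 1 admits a word as its own only if its empirical correlation with $y_1$ is close to $P'$. It admits a word as the interferer only if that correlation is close to $gP'$. Since $g\ne1$, the two lists can be made disjoint. With probability tending to one, word $1$ is in the first list and word $2$ is in the second.

The receiver then seeks the unique word in the first list that is jointly typical with $y_1$ and some word in the second list. The possible false pairs are $(j,2)$ and $(j,k)$ with distinct $j,k\ge3$. These have the same laws as with independent codebooks. They are therefore excluded if $R_1<\gamma(P')$ and $2R_1<\gamma((1+a)P')$. The second condition implies the first, so $C_{sh}\ge R_0$. Single-user typicality decoding on the first list likewise gives $C_{sh}\ge R_{TIN}$.

\section{Proof of Theorem \ref{all}}

The function $H$ increases strictly from $0$ to a limit above $\ln(1/a)$, so $p^*$ is well defined. Suppose that $G\ge\ln\frac{1+p}{1+ap}$ for some $p>0$. By (\ref{G}), the bound (\ref{UB}) follows once we show that $p\le p^*$.

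Since $I_1[a,1]\ge G$,
\begin{equation}\label{avg}
\int_a^1m(u)\,du\ge\int_a^1\frac{p}{1+up}\,du .
\end{equation}
By (F2), $m(u)\ge p/(1+up)$ for all $u\le a$. Hence
\begin{equation}\label{b1}
G+I_1[a^2,a]\ge\ln\frac{1+p}{1+a^2p}.
\end{equation}
Next, the inequality $D_Y(1)\ge D_Y(a)$ can be written as
\begin{equation}\label{b2}
G+I_1[a^2,a]+K(a,a^2,ag)\le\ln\frac{1+Q}{1+aQ}.
\end{equation}

Apply Proposition \ref{prop} with $u_0=a$ and $c_0=ag$. Since $u_0+c_0\ge1$,
\[
K(a,a^2,ag)\ge K(a,a,ag)\ge2\sum_{k\ge1}\int_a^1c(u)^km(u)^{k+1}du .
\]
On $[a,1]$, the mean of $c$ is $\bar c=ag-\eta/2$. By (\ref{avg}) and Jensen's inequality, the mean of $m$ is at least $\mu=p/(1+\frac{1+a}2p)$. Both functions are nonnegative and nonincreasing, so Chebyshev's integral inequality gives
\[
K(a,a^2,ag)\ge\frac{2\eta\,\bar c\,\mu^2}{1-\bar c\mu}.
\]
The right side is the second term of $H(p)$. Together with (\ref{b1}) and (\ref{b2}), this gives $H(p)\le H(p^*)$, as required.

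Now let $a\ge2/3$ and $p=P/(1+P)$. Then $R_{orth}=R_0+\ln\frac{1+p}{1+ap}$, so it remains to show that $H(p)>H(p^*)$. With $b=a+a^2-1$, we have $H(p^*)=\ln\frac{1+ap}{1+bp}$, and therefore
\[
H(p^*)-\ln\frac{1+p}{1+a^2p}=\gamma\Big(\frac{\eta^2(1+a)p^2}{(1+p)(1+bp)}\Big).
\]
Since $\gamma(x)\le x$, it suffices that
\[
\frac{2ag-\eta}{1-a^2}>\frac{\big(1+\frac{1+a}2p\big)\big(1+(1-ag)p\big)}{(1+p)(1+bp)} .
\]
Here $ag>0.544$, $b\ge1/9$ and $p<1$. The left side exceeds $\frac95(1.088-\frac13)>1.35$. The right side is at most $(1+0.456p)/(1+p/9)<1.32$.

\section{Proof of Theorem \ref{low}}

Expanding the logarithms gives
\begin{equation}\label{c0}
R_{orth}-R_{TIN}=(2a-1)P^2+O(P^3).
\end{equation}
With Appendix A, this proves the claim for $a<1/2$. In what follows, the implied constants depend only on $a$.

Let $D(u)=\gamma(uP)-I_1(u)$. By (F2),
\begin{equation}\label{c1}
D'(u)=\frac{P-p_1(u)}{(1+uP)(1+up_1(u))}\ge0 .
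\end{equation}
For a shared codebook, $R=R_{TIN}+2x$ with $x=D(a)-D_Y(1)$. We may assume $x\ge0$. Since $\gamma(sP)+\gamma(asP)-\gamma(sQ)\le as^2P^2$,
\begin{equation}\label{c2}
D_Y(s)\ge D(s)+D(as)+K(s,as,gs)-as^2P^2 .
\end{equation}
Taking $s=1$ gives
\begin{equation}\label{c3}
D(1)\le aP^2-x .
\end{equation}
In particular, $\int_0^1(P-m)\,du=O(P^2)$, with a nonnegative integrand.

Now take $s=1/(1+g)$, so that $1-s=gs$. Proposition \ref{prop} and the inequality $m^2\ge P^2-2P(P-m)$ give
\[
K(s,as,gs)\ge2\int_s^1(1-u)\,m(u)^2du\ge as^2P^2-O(P^3).
\]
By (F3) and (\ref{c2}), $D_Y(1)\ge D(s)-O(P^3)$. Thus
\begin{equation}\label{c4}
x\le D(a)-D(s)+O(P^3).
\end{equation}

If $a\le s$, then $x=O(P^3)$, and hence $C_{sh}=R_{TIN}+O(P^3)$. Since $R_{TIN}=R_{sym}$ for small $P$, this and (\ref{c0}) prove the theorem in this case.

If $a>s$, we use the fact that the numerator in (\ref{c1}) is nondecreasing. It gives
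\[
D(a)-D(s)\le(1+P)^2\,\frac{a-s}{1-s}\,D(1).
\]
Combining this with (\ref{c3}) and (\ref{c4}),
\[
x\le\frac{a(a-s)}{1+a-2s}P^2+O(P^3).
\]
Finally, since $s>1/2$,
\[
\Big(a-\frac12\Big)-\frac{a(a-s)}{1+a-2s}=\frac{(1-a)(s-\frac12)}{1+a-2s}>0 .
\]
Comparison with (\ref{c0}) completes the proof.

\section{Proof of Theorem \ref{high}}

\emph{Step 1: an upper bound with its slack.}
Let $\Phi_j$ and $K_j$ be the values of $\Phi$ and $K$ at receiver $j$. Then $\Phi_j\le R_0$ and $R=\Phi_1+\Phi_2-I_1(a)-I_2(a)$. Hence
\begin{equation}\label{d1}
2R\le2R_0+I_1[a,1]+I_2[a,1]-K_1-K_2 .
\end{equation}

Choose $\tau\in[a,g]$ and put $c=\sqrt{\tau(1-\tau)}$. Since $c\le1/2\le g$, Proposition \ref{prop}(i) gives $K_1\ge K(1,\tau,c)$. At the point $(1,\tau,c)$, multiplying $T$ by $\Sigma^{-1}$ produces separate observations of $X_1$ and $X_2$. Their SNRs are $\tau$ and $\tau^2$, and their noises have correlation $-\sqrt{1-\tau}$. Let $L_1(\tau)$ be the mutual information between these two observations. Expanding their joint entropy gives
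\[
\Phi(1,\tau,c)=I_1(\tau)+I_2(\tau^2)-\ln\tau-L_1(\tau).
\]
It follows that
\[
K_1\ge I_1[\tau,1]+I_2[\tau^2,\tau]+\ln\tau+L_1(\tau).
\]
The same argument bounds $K_2$, with a term $L_2(\tau)$. Writing $\epsilon=\bar R-R$ and substituting in (\ref{d1}),
\begin{equation}\label{d2}
2\epsilon\ge\sum_{i=1}^2\big(I_i[\tau^2,a]+L_i(\tau)\big)+\ln\frac{\tau^2}{a}.
\end{equation}
At $\tau=g$ this reads $2\epsilon\ge L_1(g)+L_2(g)$. In particular, $\epsilon\ge0$.

\emph{Step 2: the traces.}
Let $f=\tr(M_1+M_2)-1\le1$. If $f>0$, put $t=\eta f/2$ and $\tau^2=(1-t)a$. Then $I_i[\tau^2,a]\ge t\,a\,m_i(a)=t\tr M_i$. Since $t\le1/2$, (\ref{d2}) gives
\[
2\epsilon\ge t(1+f)+\ln(1-t)\ge tf-t^2\ge\eta f^2/4 .
\]
Thus in all cases
\begin{equation}\label{d3}
f\le\sqrt8\,\delta .
\end{equation}

\emph{Step 3: the overlap.}
In each of the pairs defining $L_1(g)$ and $L_2(g)$, add independent noise to the observation of SNR $g$ to bring it down to SNR $a$. After scaling, both pairs become $S_i=gX_i+Z_i$, $i=1,2$. Here $Z_1,Z_2$ are standard Gaussian with correlation $-r$, where
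\[
r=\sqrt{g(1-g)},\qquad \sqrt{\eta/3}\le r\le1/2 .
\]
By data processing, $I(S_1;S_2)\le\epsilon$.

Let $\xi_i=\E[Z_i|S_i]$ and $J_i=\E[\xi_i\xi_i^T]=\Id-M_i$. Put $B=-\langle\xi_1,\xi_2\rangle$. Jensen's inequality gives $\E e^{\theta^T\xi_2}\le e^{|\theta|^2/2}$ for every $\theta$. Hence $\exp(-B\xi_1^T\xi_2-B^2|\xi_1|^2/2)$ has mean at most one when $S_1$ and $S_2$ are drawn independently. The Donsker-Varadhan inequality and $\|\xi_1\|\le1$ then give
\begin{equation}\label{d4}
B^2\le I(S_1;S_2)\le\epsilon .
\end{equation}

Given $(Z_1,Z_2)$, the vectors $\xi_1,\xi_2$ are independent, with means $\E[\xi_i|Z_i]$. The Hermite expansion of $\E[\xi_i|Z_i]$ has no constant term, and its linear term is $J_iZ_i$. Its remaining terms have squared norm at most $\nu_i=\tr(J_i-J_i^2)$. Therefore
\[
B\ge r\tr(J_1J_2)-r^2(\nu_1+\nu_2)/2 .
\]
Let $W$ denote the left side of (\ref{W}). Direct expansion shows that
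\[
\begin{gathered}
2\tr(J_1J_2)=W-f,\\
W-\nu_1-\nu_2=\tr\big[(J_1+J_2-\Id)^2\big]\ge0 .
\end{gathered}
\]
Hence $(1-r)W\le f+2B/r$. By (\ref{d3}) and (\ref{d4}),
\[
W\le2(\sqrt8+2\sqrt3)\,\delta\le13\,\delta .
\]

\emph{Step 4: the two halves.}
Work in an orthonormal eigenbasis of $M_1$, and let $\alpha_k$ and $\beta_k$ be the diagonal entries of $M_1$ and $M_2$. Then $W$ is the average of
\[
w_k=\alpha_k\beta_k+(1-\alpha_k)(1-\beta_k).
\]
Let $\Pi_1$ project onto the coordinates with $\alpha_k\ge1/2$, and let $\Pi_2=\Id-\Pi_1$. On the first set of coordinates, $1-\alpha_k\le w_k$ and $\beta_k\le2w_k$. On the second, $\alpha_k\le w_k$ and $1-\beta_k\le2w_k$. This proves (\ref{proj}).

For $u\ge a$, estimating the two components of $X_i$ separately gives
\[
m_i(u)\le\frac{\tr\Pi_i}{u}+\frac{\tr[(\Id-\Pi_i)M_i]}{a}\le\frac{\tr\Pi_i}{u}+156\,\delta .
\]
On the other hand, for $j\ne i$,
\[
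I_i[a,1]\ge\Phi_i-I_1(a)-I_2(a)=R-\Phi_j\ge\tfrac12\ln\tfrac1a-\epsilon .
\]
Integrating the first bound over $[a,1]$ and using $\ln(1/a)\ge\eta$, we obtain $\tr\Pi_i\ge\frac12-156\,\delta-\delta^2$ for both $i$. The two traces sum to one, so $|\tr\Pi_i-\frac12|\le160\,\delta$ when $\delta\le1$. For $\delta>1$ this is trivial.

\section{Proof of Theorem \ref{near}}

The lower bound is in Appendix A. For the upper bound, define
\[
\mu(h)=\frac1h\int_{1-h}^1m(u)\,du,\qquad0<h\le\tfrac12 .
\]
This function is nondecreasing and at most $2$. By (\ref{G}), $G\le\eta\,\mu(\eta)$. We may assume $G\ge0$ and, by enlarging $\kappa$, that $\eta\le20^{-3}$. Then
\begin{equation}\label{e0}
K(1,1,\tfrac12)\le K(1,a,g)\le I_1[a,1]\le2\eta .
\end{equation}
We show that (\ref{e0}) forces $\mu$ to grow at every scale in a long range, unless $\mu(\eta)$ is already small.

\emph{Step 1: the joint estimation error.}
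Consider $T$ at a point $(u,u,c)$ with $19/20\le u\le1$ and $1/4\le c\le1/2$. Put $\sigma=\|e_1\|^2=\|e_2\|^2$ and $w=-\langle e_1,e_2\rangle$. The proof of Proposition \ref{prop}(i) shows that $w\ge0$. Since $e_1$ is orthogonal to $T_1$, we have $-\langle e_1,N_1\rangle=u\sigma-cw$.

Let $v=u-z$ with $0<z<u$. The vector $N_1/\sqrt u$ is standard Gaussian and independent of $X_1$, so
\[
-nI_1(v)=\E\ln\sum_xP_{X_1}(x)\,e^{\psi(x)},
\]
where $\psi(x)=\sqrt{v/u}\,(x-X_1)^TN_1-\frac v2|x-X_1|^2$. Apply the Gibbs inequality
\[
\ln\sum_xP_{X_1}(x)e^{\psi(x)}\ge\sum_x\nu(x)\psi(x)-D(\nu\|P_{X_1})
\]
with $\nu=P_{X_1|T}$. Taking expectations gives
\[
-I_1(v)\ge2\sqrt{v/u}\,(u\sigma-cw)-2v\sigma-I(X_1;T).
\]
Since $I(X_1;T)\le I_1(u)$ and $c\le1/2$,
\[
2(\sqrt{uv}-v)\,\sigma\le I_1[v,u]+w\le z\,m(v)+w .
\]
Now $2(\sqrt{uv}-v)\ge z(1-z/u)$. Also, the linear estimate $\Sigma^{-1}T$ shows that $\sigma\le u/(u^2-c^2)\le2u$. Therefore
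\begin{equation}\label{e1}
\sigma\le m(u-z)+2z+w/z .
\end{equation}

\emph{Step 2: growth at one scale.}
Fix $h\le1/20$ and $z=4h$. Follow the path $u=1-t$, $c=\frac12-t/z$, for $0\le t\le h$. By (F1) and (\ref{e1}),
\[
\begin{aligned}
\frac{d}{dt}K(u,u,c)&=2\big(\sigma-m(u)\big)-2w/z\\
&\le2\big[m(1-5h)-m(1-t)+8h\big].
\end{aligned}
\]
With (\ref{e0}), the value of $K$ at the end of the path satisfies
\[
K(1-h,1-h,\tfrac14)\le2\eta+2h\big[m(1-5h)-\mu(h)+8h\big].
\]
On the other hand, apply (\ref{source}) from this point. Since $c(u)\ge1/5$ on $[1-h,1]$,
\[
K(1-h,1-h,\tfrac14)\ge\tfrac25\,h\,\mu(h)^2 .
\]
Because $m$ is nonincreasing, $\mu(10h)\ge\frac12[\mu(h)+m(1-5h)]$. The last three inequalities give
\begin{equation}\label{e2}
\mu(10h)\ge\mu(h)+\frac{\mu(h)^2}{10}-4h-\frac{\eta}{2h}.
\end{equation}

\emph{Step 3: iteration.}
For $\eta^{2/3}\le h\le\eta^{1/3}$, we have $4h+\eta/(2h)\le5\eta^{1/3}$. Suppose that $\mu(\eta)\ge10\eta^{1/6}$. Then (\ref{e2}) gives $\mu(10h)\ge\mu(h)+\mu(h)^2/20$ throughout this range, and hence
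\[
\frac1{\mu(10h)}\le\frac1{\mu(h)}-\frac1{22}.
\]
Starting from $h=\eta^{2/3}$, this can be applied at least $\frac13\log_{10}(1/\eta)$ times. It follows that, in all cases,
\[
\mu(\eta)\le\max\Big\{10\eta^{1/6},\ \frac{66}{\log_{10}(1/\eta)}\Big\}.
\]
Since $R\le R_0+\eta\,\mu(\eta)$, the theorem follows.

\begin{thebibliography}{99}

\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.

\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.

\bibitem{AV} V. S. Annapureddy and V. V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{MK} A. S. Motahari and A. K. Khandani, ``Capacity bounds for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

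\bibitem{SKC} X. Shang, G. Kramer and B. Chen, ``A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{ETW} R. H. Etkin, D. N. C. Tse and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

\bibitem{MMJ} O. Mehanna, J. Marcos and N. Jindal, ``On achievable rates of the two-user symmetric Gaussian interference channel,'' arXiv:1010.2437, 2010.

\bibitem{Sason} I. Sason, ``On achievable rate regions for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{CN} M. H. M. Costa and C. Nair, ``On the achievable rate sum for symmetric Gaussian interference channels,'' in \emph{Information Theory and Applications Workshop}, 2012.

\bibitem{AZ} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' arXiv:1002.2271, 2010.

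\bibitem{Wyd} R. Wydaeghe, ``A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding,'' arXiv:2612.24778, 2026.

\bibitem{Poly} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{Nam} J. Nam, ``On the high-SNR capacity of the Gaussian interference channel and new capacity bounds,'' arXiv:1506.03324, 2015.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{RPD} G. Reeves, H. D. Pfister and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{BPPS} R. Bustin, M. Payar\'o, D. P. Palomar and S. Shamai, ``On MMSE crossing properties and implications in parallel vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

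\end{thebibliography}

\end{document}
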